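\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
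\DeclareMathOperator{\dist}{dist}

\title{The Sample Complexity of Convex Multi-Objective Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much more data does it take to learn all trade-offs between $N$ objectives than to learn one of them? If every objective converges uniformly, the extra cost is known to be logarithmic in $N$. Many learnable problems do not converge uniformly, the standard example being high-dimensional convex learning. In this work, we determine the cost for convex Lipschitz losses on a bounded subset of $\R^d$. For accuracy $\eps$ and confidence $1-\delta$, the sample complexity is, up to universal constants,
\[
\frac1{\eps^2}\Bigl(\log\frac N\delta+\min\Bigl\{\sqrt N,\ \sqrt{d\log(2+N/d)},\ \frac{\log(2+N\eps^2)}{\eps}\Bigr\}\Bigr).
\]
The same formula holds for learning the Pareto-optimal set, for estimating the Pareto-front, and for solving all linear or all Chebyshev scalarizations. In high dimension, the extra cost is therefore $\sqrt N$, until the optimal error rate has slowed from $n^{-1/2}$ to $n^{-1/3}$. An averaged form of stochastic gradient descent attains the bound. We also give multi-objective guarantees for general stable and online learners, and we show that in this generality the extra cost can be linear in $N$.
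\end{abstract}

\section{Introduction}
A learned model is often judged by several criteria, such as its accuracy on different populations, its robustness and its cost. Multi-objective learning postpones the choice between them. It computes models for all trade-offs from one training set and lets the user select afterwards. Because that selection depends on the data, a useful guarantee has to hold for all trade-offs simultaneously.

\citet{sukenik} proved such guarantees under the assumption that each objective converges uniformly over the hypothesis set. In that case the whole Pareto-front costs only a union bound over the objectives. They left open what happens when generalization has another source, such as algorithmic stability, and they saw no reason why the picture should change.

The question matters already for convex problems. One convex Lipschitz objective can be learned from $O(1/\eps^2)$ samples in any dimension $d$, whereas uniform convergence needs about $d/\eps^2$ samples \citep{ssss,feldman}. One can avoid the dimension by solving each scalarization separately and taking a union bound over a grid of weights, but this needs about $N/\eps^2$ samples. It has not been known whether either cost is necessary.

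In this work, we present three results.
1)~For convex Lipschitz problems, we learn all trade-offs with a sample size in which both $N$ and $d$ are replaced by their square roots, the latter up to a factor logarithmic in $N$. The sample size never exceeds the order of $\log(2N)/\eps^3$ at constant confidence.
2)~We prove a lower bound that matches this in $N$, $d$, $\eps$ and $\delta$ up to a universal constant. It holds for all algorithms, so the logarithmic cost found under uniform convergence does not carry over to stable learners.
3)~Without convexity, we show that any stable or online learner for the pooled objectives can be turned into a learner for all trade-offs, and that a cost linear in $N$ can then be unavoidable.

\section{Notation and background}\label{sec:background}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. Inequalities between vectors, and sums of a vector and a scalar, are meant componentwise. Norms are Euclidean unless marked otherwise. We assume all functions to be measurable; the reader may take the data space to be countable.

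\subsection{Objectives and scalarizations}
A \emph{learning problem} consists of a data space $\Zcal$, a hypothesis set $\Hcal$ and losses $\ell_1,\dots,\ell_N:\Zcal\times\Hcal\to[0,1]$. The learner knows these and receives a sample $S$ of $n$ independent points from an unknown distribution $P$. For a distribution $Q$ we write $Qf=\E_{z\sim Q}f(z)$. We abbreviate $\ell_i(h)=\ell_i(\cdot,h)$, and $P_S$ is the empirical distribution of $S$. The objectives are $\Lcal_i(h)=P\ell_i(h)$, and $\Lcal=(\Lcal_1,\dots,\Lcal_N)$. For $w$ in the probability simplex $\Delta_N$ we set
\[
\ell_w=\sum_iw_i\ell_i,\qquad \Lcal_w(h)=P\ell_w(h),\qquad \phi_Q(w)=\inf_{h\in\Hcal}Q\ell_w(h),\qquad\phi=\phi_P .
\]
A \emph{mixture} is a probability distribution on $\Hcal$. Its losses are defined by averaging.

\subsection{Learning all trade-offs}
There are several natural ways to state the goal of multi-objective learning.

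\begin{definition}\label{def:tasks}
For an accuracy $\eps>0$ we consider four tasks.
\begin{itemize}
\item[(T1)] \emph{Pareto-optimal set.} Output $\widehat\Hcal\subset\Hcal$ with two properties. For every $h\in\Hcal$, some $\hat h\in\widehat\Hcal$ has $\Lcal(\hat h)\le\Lcal(h)+\eps$. For every $\hat h\in\widehat\Hcal$ and $h\in\Hcal$, some $i$ has $\Lcal_i(\hat h)\le\Lcal_i(h)+\eps$.
\item[(T2)] \emph{Pareto-front.} Output $F\subset\R^N$ such that $F+\R_+^N$ and $\Lcal(\Hcal)+\R_+^N$ have Hausdorff distance at most $\eps$ in the maximum norm.
\item[(T3)] \emph{Linear scalarizations.} Output, for every $w\in\Delta_N$, an $\eps$-minimizer of $\Lcal_w$.
\item[(T4)] \emph{Chebyshev scalarizations.} Output, for every $w\in[0,1]^N$, an $\eps$-minimizer of $\max_iw_i\Lcal_i$.
\end{itemize}
An algorithm solves a task with confidence $1-\delta$ if, for every $P$, its entire output is correct with probability at least $1-\delta$.
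\end{definition}

The two properties in (T1) correspond to Theorems~4a and~3 of \citet{sukenik}. Tasks (T3) and (T4) correspond to their Theorem~2b.

\section{Related work}
\citet{cortes} and \citet{sukenik} derive multi-objective bounds from uniform convergence. \citet{wegel-a,wegel-b} obtain better rates from sparsity or from unlabeled data, under structural assumptions on the distributions or the losses. Other work concerns a single trade-off. This includes stochastic saddle-point and constrained optimization \citep{nemirovski,mahdavi}, multi-distribution learning \citep{haghtalab,zhang}, and the stability analysis of multi-gradient methods by \citet{chen}. To our knowledge, the minimax cost of learning all trade-offs of a convex problem has not been determined before.

For one convex objective, \citet{ssss} and \citet{feldman} separated learnability from uniform convergence. Our lower bound uses Feldman's device of placing independent noise on exponentially many caps of the ball. The work closest to our upper bound is by \citet{carmon}. They show that empirical risk minimization for one objective needs $\tilde O(d/\eps+1/\eps^2)$ samples, by splitting the loss into its linearization at the optimum and a non-negative Bregman remainder. We apply such a splitting at many scales and for all weights at once.

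Several other ingredients are also known. We sparsify weights by sampling, which is Maurey's method \citep{pisier}. Out-of-bag estimates for subsample averages were analysed by \citet{cornec}. We use offset processes in the spirit of \citet{liang}, and Lemma~\ref{lem:local} adapts the minimum-norm argument behind the ellipsoid theorem of \citet{talagrand-book}. Our estimator is a polynomial in the weights, that is, a B\'ezier simplex. Such models of Pareto-optimal sets are used in optimization, for example by \citet{hikima}.

\section{Main results}\label{sec:main}
This section states the results and explains the main arguments. Complete proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Assumptions.}
None of our results assumes uniform convergence. Sections~\ref{sec:cert} and~\ref{sec:general} apply to arbitrary losses with values in $[0,1]$. Section~\ref{sec:convex} treats the standard setting of stochastic convex optimization.

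\begin{assumption}\label{ass:convex}
$\Hcal$ is a closed convex subset of the unit ball of $\R^d$, and each $\ell_i(z,\cdot)$ is convex and $1$-Lipschitz.
\end{assumption}

\subsection{Certified fronts}\label{sec:cert}
Our algorithms output one object that solves all four tasks.

\begin{definition}
An \emph{$\eps$-certified front} consists of hypotheses $(\hat h_w)_{w\in\Delta_N}$ and a continuous map $R:\Delta_N\to\R^N$ such that
\begin{equation}\label{eq:cert}
\forall w\in\Delta_N:\qquad \Lcal(\hat h_w)\le R(w)\quad\text{and}\quad\ip{w}{R(w)}\le\phi(w)+\eps .
\end{equation}
\end{definition}

The certificate $R(w)$ has to be valid for each objective, but it has to be tight only on average.

\begin{lemma}\label{lem:cert}
Given an $\eps$-certified front, for every $h\in\Hcal$ there is a $w$ with $R(w)\le\Lcal(h)+\eps$. The front yields solutions of (T1)--(T4). More generally, let $\Ucal:\R^N\to\R$ be monotone and $1$-Lipschitz in the maximum norm. If $w$ minimizes $\Ucal\circ R$, then $\hat h_w$ is an $\eps$-minimizer of $\Ucal\circ\Lcal$.
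\end{lemma}

\begin{proof}
Let $\Psi(w)=R(w)-\Lcal(h)-\eps$, so that $\ip{w}{\Psi(w)}\le0$ for all $w$. By Brouwer's theorem, some $w$ equals the projection of $w+\Psi(w)$ onto $\Delta_N$. This $w$ satisfies $\ip{w'-w}{\Psi(w)}\le0$ for all $w'\in\Delta_N$. Taking the vertices for $w'$ gives $\Psi(w)\le0$.

It follows that $\min_w\Ucal(R(w))\le\Ucal(\Lcal(h))+\eps$ for all $h$. With \eqref{eq:cert} this proves the last claim, and hence (T3) and (T4). The set $F=R(\Delta_N)$ solves (T2). The set of all $\hat h_w$ has the first property in (T1) by the first claim, and the second because $\Lcal_w(\hat h_w)\le\Lcal_w(h)+\eps$.
\end{proof}

\subsection{Generalization for stable and online learners}\label{sec:general}
Without uniform convergence, it is not enough that each objective is learnable. For example, let $\Hcal$ contain two hypotheses with constant loss vectors $(0,1)$ and $(1,0)$. Add all binary classifiers on an infinite domain, with both losses equal to a quarter of the $0/1$-loss. Each objective is minimized by a rule that ignores the data. The scalarization with $w=(\frac12,\frac12)$ is not learnable, by the no-free-lunch theorem.

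We therefore consider the \emph{pooled problem}. Its examples are pairs $e=(i,z)$, with loss $\ell(e,h)=\ell_i(z,h)$.

\begin{definition}
A map $A$ from $([N]\times\Zcal)^k$ to mixtures is a \emph{$(k,\eps)$-learner} if every exchangeable sequence $e_0,\dots,e_k$ satisfies
\begin{equation}\label{eq:learner}
\E\,\ell\bigl(e_0,A(e_1,\dots,e_k)\bigr)\le\E\inf_{h\in\Hcal}\frac1k\sum_{t=1}^k\ell(e_t,h)+\eps .
\end{equation}
\end{definition}

There are two standard examples, and both follow by exchanging $e_0$ with $e_t$. The first is a rule that minimizes the empirical risk up to $\eps/2$ and whose losses change by at most $\eps/2$ when one example is replaced \citep{bousquet}. The second is the uniform mixture of the iterates of an online algorithm with regret at most $k\eps$. Every learnable pooled problem has a rule of the first kind, obtained by averaging a learner over small subsamples \citep{ssss}. Let
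\[
H_k=\log\binom{N+k}{k}\le\min\{N\log(k+1),\,k\log(N+1)\}.
\]

\begin{theorem}[General learners]\label{thm:general}
a) If a $(k,\eps)$-learner exists, then $n\ge k+C(H_k+\log\frac1\delta)/\eps^2$ samples suffice to output a $4\eps$-certified front of mixtures with probability at least $1-\delta$.

b) For all sufficiently small $\eps$ and $2\le N\le1/(\eps\log\frac1\eps)$, there is a problem that has an $(O(\eps^{-2}),\eps)$-learner, but for which solving (T3) with accuracy $4\eps$ and confidence $\frac78$ requires $n\gtrsim N/\eps^2$, even with mixtures.
\end{theorem}

\textbf{Proof sketch.} For a), we run the learner on $k$ random points of $S$, paired with $k$ objectives drawn from $w$, and average over all random choices. The weights enter only through the number of times each objective is drawn. There are at most $e^{H_k}$ such count vectors, and the unused points certify all of them. Part b) is a variant of the construction for Theorem~\ref{thm:lower} below.

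\paragraph{Discussion.}
Part a) extends multi-objective generalization to stable and online learners. In the range of part b), it is optimal up to a factor $\log\frac1\eps$.

\subsection{The sample complexity of convex problems}\label{sec:convex}
Our main result is that under Assumption~\ref{ass:convex} the cost of learning all trade-offs is governed by
\begin{equation}\label{eq:Lambda}
\Lambda(N,d,\eps)=\log(2N)+\min\Bigl\{\sqrt N,\ \sqrt{d\log(2+N/d)},\ \frac{\log(2+N\eps^2)}{\eps}\Bigr\}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
There are a universal constant $C$ and an algorithm with the following property. Under Assumption~\ref{ass:convex}, for all $\eps,\delta\in(0,1)$ and
\[
n\ge C\,\frac{\Lambda(N,d,\eps)+\log\frac1\delta}{\eps^2},
\]
the algorithm outputs an $\eps$-certified front in $\Hcal$ with probability at least $1-\delta$. In particular, it solves (T1)--(T4).
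\end{theorem}

The hypotheses are easy to describe. Shuffle $S$ and run $K\asymp\eps^{-2}$ steps of projected stochastic gradient descent. Step $t$ uses the $t$-th data point and one objective drawn from $w$. Then $\hat h_w$ is the expected average iterate, where the expectation is over the shuffle and the draws. For any given $w$, averaging $O(\eps^{-2})$ runs approximates it to within $\eps$ in mean norm.

\textbf{Proof sketch.} Averaging the linearizations of $\ell_i$ along a run of length $k$ gives an affine function below $\ell_i$. After symmetrization there are only $e^{H_k}$ such functions for each $i$. The regret bound shows that, at a near-optimal point for $w$, the gaps between the losses and these affine functions have $w$-weighted mean $O(1/\sqrt k)$. The gaps are non-negative and bounded, so their variances obey the same bound.

We chain over $k=1,4,16,\dots$. Each link is affine in the hypothesis, so it converges uniformly in any dimension. The union bound at level $k$ costs entropy times variance, that is, $H_k/\sqrt k$. This quantity is largest at $k\approx N$, where it is of order $\sqrt N$. Stopping at $k\approx\eps^{-2}$, or when $H_k\approx d$, gives the other two terms in the minimum. The certificate is the out-of-bag loss plus a weighted sum of the out-of-bag gaps. For very small $N$, a further argument removes the dependence on the number of levels.

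\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. For all $N,d\ge1$, $\eps\le\frac1{64}$ and $\delta\le\frac18$, there is a problem that satisfies Assumption~\ref{ass:convex} and on which solving any one of (T1)--(T4) with confidence $1-\delta$ requires
\[
n\ge c\,\frac{\Lambda(N,d,\eps)+\log\frac1\delta}{\eps^2}.
\]
The problem has a finite data space and losses with $O(1)$-Lipschitz gradients.
\end{theorem}

\textbf{Proof sketch.} Consider $N\le\min\{d,\eps^{-2}\}$. Averages of $N$ linear objectives can push the optimum into any of $e^{\Omega(N)}$ disjoint caps of the ball, with a slope of order $q=1/\sqrt N$. On each cap we add a convex loss that is present with probability of order $q$, which is too rare to push the optimum out again. This loss carries a biased coin, and the best hypothesis in the cap depends on the sign of the bias. Finding all signs takes $\Omega(qN/\eps^2)$ samples.

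\paragraph{Discussion.}
For a constant number of objectives, the entire front costs the same order of samples as a single objective, in every dimension. For $d\ge N$ and constant confidence, the optimal error is of order $N^{1/4}/\sqrt n$ as long as $N\le n^{2/3}$. For larger $N$ it is $n^{-1/3}$, up to a factor $(\log N)^{1/3}$.

For each fixed $w$, regularized risk minimization is uniformly stable and has excess risk $\tilde O(n^{-1/2})$ with high probability \citep{feldman-vondrak}. By Theorem~\ref{thm:lower}, no algorithm achieves this for all $w$ at a cost that is logarithmic in $N$. Objectives that do not depend on the data are not free either, although they are in the bounds of \citet{sukenik}. For $N\le\min\{d,\eps^{-2}\}$, tasks (T2)--(T4) need $\Omega(\sqrt N/\eps^2)$ samples even if all objectives but one are known affine functions (Appendix~\ref{app:lower}).

\subsection{Summary}
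The table lists the worst-case sample complexity of learning all trade-offs at constant confidence, for $N\le1/(\eps\log\frac1\eps)$. In each row, one linear scalarization can be learned from $O(1/\eps^2)$ samples.
\begin{center}
\begin{tabular}{lll}
\toprule
Setting & All trade-offs & Source\\
\midrule
Uniform convergence at rate $O(n^{-1/2})$ & $O(\log(2N)/\eps^2)$ & \citet{sukenik}\\
Convex and Lipschitz, unrestricted dimension & $\Theta(\sqrt N/\eps^2)$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Any $(O(\eps^{-2}),\eps)$-learner & $\tilde\Theta(N/\eps^2)$ & Theorem~\ref{thm:general}\\
\bottomrule
\end{tabular}
\end{center}

\section{Applications}
In this section we work under Assumption~\ref{ass:convex}. All guarantees hold on the single event of Theorem~\ref{thm:upper}.

\subsection{Agnostic and tilted learning}
\citet{cortes} minimize $\max_{w\in W}\Lcal_w$ for a set $W\subset\Delta_N$. \citet{li} minimize the tilted risk $\frac1t\log\bigl(\frac1N\sum_ie^{t\Lcal_i}\bigr)$. Both scalarizations are monotone and $1$-Lipschitz in the maximum norm. Lemma~\ref{lem:cert} therefore gives $\eps$-minimizers for all $W$ and all $t\neq0$ simultaneously, with no complexity term for $\Hcal$. This includes $t<0$, where the scalarized problem need not be convex.

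\subsection{Constraints chosen after training}
Suppose that a user inspects the results and then asks for a model with $\Lcal(h)\le\tau$, for some $\tau\in\R^N$. If some $w$ has $R(w)\le\tau+\eps$, then $\hat h_w$ meets every requirement up to $\eps$. Otherwise, Lemma~\ref{lem:cert} shows that the request is infeasible. The user may repeat this any number of times without new data, and no constraint qualification is needed.

\paragraph{Limitations.}
Our objectives are expectations of per-sample losses, which excludes quantities such as precision. Task (T1) asks that no returned model can be improved by more than $\eps$ in all objectives. It does not rule out a large improvement in some of them at no cost in the others, the phenomenon in Theorem~5 of \citet{sukenik}. We have not optimized any constants.

\section{Conclusion}
We determined the sample complexity of learning all trade-offs between convex Lipschitz objectives, up to universal constants in all four parameters. In high dimension it exceeds the cost of one linear trade-off by a factor of order $\sqrt N$, which saturates near $1/\eps$. Multi-objective learning can therefore be polynomially harder than single-objective learning, an effect that uniform convergence bounds do not reveal.

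Two questions remain open. The first is the optimal rate for strongly convex losses. The second is the exact cost for general learners when $N$ is larger than in Theorem~\ref{thm:general}b.

\appendix
\section{Appendix -- proofs of the main results}\label{sec:proofs}

\subsection{Preliminaries}
We use the inequalities of Hoeffding and McDiarmid, the contraction principle and Gaussian concentration in their textbook forms \citep{blm}.

The \emph{type} of a sequence in $[N]^k$ is the vector that counts how often each index occurs. Let $\Vcal_k$ be the set of types, and let $B_w^k$ be the law of the type of $k$ independent draws from $w$. The probabilities $B_w^k(v)$ are polynomials in $w$. Given its type, the sequence of draws is uniform among the sequences of that type. The numbers $H_k$ increase with $k$, and
\begin{equation}\label{eq:H}
\max\{N,|\Vcal_k|\}\le e^{H_k},\qquad H_k\le k\log\frac{2eN}k\ \ (k\le N),\qquad H_k\le N\log\frac{2ek}N\ \ (k\ge N).
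\end{equation}

\begin{lemma}\label{lem:avg}
Let $\pi$ be a random index, independent of $S$. Let $X_\pi\ge0$ be functions of $S$ such that $\Pr_S\{X_\pi>a+t\}\le e^{-\lambda t^2}$ for every $\pi$ and all $t\ge0$. Then, with probability at least $1-\delta$,
\[
(\E_\pi X_\pi^2)^{1/2}\le a+\sqrt{2\log(2/\delta)/\lambda}.
\]
\end{lemma}
\begin{proof}
The variable $Y_\pi=(X_\pi-a)_+$ satisfies $\E_S\exp(\lambda Y_\pi^2/2)\le2$. By Jensen's inequality, $\E_S\exp(\lambda\E_\pi Y_\pi^2/2)\le2$. Now apply Markov's inequality and the triangle inequality.
\end{proof}

Let $P_m$ be the empirical distribution of independent points $z_1,\dots,z_m\sim P$. For independent uniform signs $\sigma_j$, let $\Rad(\Fcal)=\E_\sigma\sup_{f\in\Fcal}|\frac1m\sum_j\sigma_jf(z_j)|$. We call $(Q',Q)$ an \emph{empirical pair} if it equals $(P,P_m)$ or $(P_m,P)$.

\begin{lemma}\label{lem:offset}
Let $\Fcal_1,\dots,\Fcal_M$ be finite classes of functions $\Zcal\to[-3,3]$, let $\beta\in(0,1]$, and let $(Q',Q)$ be an empirical pair. Then
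\[
\E\max_{c\le M}\max_{f\in\Fcal_c}\bigl[(Q'-Q)f-\beta Q|f|\bigr]_+\lesssim\E\max_{c\le M}\Rad(\Fcal_c)+\frac{\log(2M)}{\beta m}.
\]
\end{lemma}
\begin{proof}
Add the zero function to each class, so that the positive part can be dropped. For $\tilde f=f+\frac\beta2|f|$ we have $\tilde f^2\le7|f|$ and
\[
(Q'-Q)f-\beta Q|f|=(Q'-Q)\tilde f-\tfrac\beta2(Q'+Q)|f|.
\]
Replace $P$ by an independent copy of $P_m$, using Jensen's inequality, and swap corresponding points of the two samples at random. The last term is invariant under these swaps. Hence the expectation is at most
\[
\frac2m\,\E\max_c\max_{f\in\Fcal_c}\Bigl[\ip{\sigma}{\tilde f}-\frac\beta{14}\|\tilde f\|^2\Bigr],
\]
where $\tilde f$ now denotes the vector $(\tilde f(z_j))_{j\le m}$.

Fix the data. Let $A_c$ be the set of sign vectors $\sigma'$ with $\max_{f\in\Fcal_c}\ip{\sigma'}{\tilde f}\le3m\Rad(\Fcal_c)$. By contraction and Markov's inequality, $\Pr(A_c)\ge\frac12$. The defining inequality extends to $\conv A_c$. Comparing $\sigma$ with the closest point of $\conv A_c$ gives, for $f\in\Fcal_c$,
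\[
\ip{\sigma}{\tilde f}-\frac\beta{14}\|\tilde f\|^2\le3m\Rad(\Fcal_c)+\frac7{2\beta}\dist(\sigma,\conv A_c)^2 .
\]
The convex distance inequality of \citet{talagrand} states that $\E\exp(\dist(\sigma,\conv A)^2/16)\le1/\Pr(A)$ for every non-empty $A\subset\{-1,1\}^m$. It implies $\E\max_c\dist(\sigma,\conv A_c)^2\le16\log(2M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}a}\label{app:general}
For $v\in\Vcal_k$ and $S_1=(z_1,\dots,z_k)$, let $A_v(S_1)$ be the uniform mixture of $A((i_1,z_1),\dots,(i_k,z_k))$ over all index sequences of type $v$. Apply a uniformly random permutation $\pi$ to $S$. Let $S_1$ be the first $k$ points, and let $P_m$ be the empirical distribution of the other $m=n-k$. With $v\sim B_w^k$, define
\[
\hat h_w=\E_{\pi,v}A_v(S_1),\qquad R_i(w)=\E_{\pi,v}P_m\ell_i(A_v(S_1))+\eps .
\]
Let $X_\pi=\max_{i,v}[(P-P_m)\ell_i(A_v(S_1))]_+$. Conditioning on $S_1$, Hoeffding's inequality and \eqref{eq:H} give $\Pr\{X_\pi>\sqrt{H_k/m}+t\}\le e^{-2mt^2}$. By Lemma~\ref{lem:avg}, $\E_\pi X_\pi\le\eps$ with probability at least $1-\delta/2$. On this event, $\Lcal(\hat h_w)\le R(w)$ for all $w$.

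For fixed $S$, the first $k+1$ permuted points, paired with independent draws from $w$, are exchangeable. So \eqref{eq:learner} gives $\ip{w}{R(w)}\le\phi_{P_S}(w)+2\eps$.

Finally, consider the fixed functions $f_{i,v}=\E_{S_1\sim P^k}\ell_i(A_v(S_1))$. By Hoeffding's inequality, $(P_S-P)f_{i,v}\le\eps$ for all $i,v$ with probability at least $1-\delta/2$. On this event, for all $w$,
\[
\phi_{P_S}(w)\le\E_v\sum_iw_iP_Sf_{i,v}\le\E_v\sum_iw_iPf_{i,v}+\eps\le\phi(w)+2\eps,
\]
where the last step is \eqref{eq:learner} for independent examples. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: parameters.}
Let $x_d$ be the largest $x\in[1,N]$ with $x\log(eN/x)\le d$, or $x_d=1$ if there is none. Set
\begin{equation}\label{eq:b}
b=\bigl\lfloor\min\{\eps^{-2},x_d\}\bigr\rfloor,\qquad\Lambda=\sqrt b\,\log(eN/b).
\end{equation}
We first check that $\Lambda\asymp\Lambda(N,d,\eps)$. For $1\le x\le x'\le N$, the function $f(x)=\sqrt x\log(eN/x)$ satisfies $f(x)/2\le f(x')\le\sqrt{x'/x}\,f(x)$. Hence $\Lambda\gtrsim\log(2N)$ and
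\[
\Lambda\asymp\min\bigl\{\sqrt N,\ f(x_d),\ f(\min\{N,\eps^{-2}\})\bigr\}.
\]
If $\log(eN)\le d\le N$, then $f(x_d)=\sqrt{d\log(eN/x_d)}\asymp\sqrt{d\log(2+N/d)}$. If $\eps^{-2}\le N$, then $f(\eps^{-2})\asymp\eps^{-1}\log(2+N\eps^2)$. If $d>N$ or $\eps^{-2}>N$, the corresponding terms here and in \eqref{eq:Lambda} are both $\gtrsim\sqrt N$. If $d<\log(eN)$, then $\Lambda$ and $\Lambda(N,d,\eps)$ are both of order $\log(2N)$.

Dividing $\eps$ by a constant changes $\Lambda$ by at most a constant factor. It therefore suffices to construct an $O(\eps)$-certified front when $K=\eps^{-2}$ is a power of $4$ and exceeds a large constant. We may assume $m:=n-2K\ge K(\Lambda+\log\frac1\delta)\ge K$. The number of levels $J$ depends on the regime:
\[
\text{(A) } b<N:\ J=\lfloor\log_4b\rfloor;\qquad
\text{(B) } b=N\ge\log^4K:\ J=\log_4K;\qquad
\text{(C) } b=N<\log^4K:\ J=\lceil\log_2N\rceil .
\]
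In all regimes, $4^J\le K$ and $J\lesssim\sqrt\Lambda$. With $d_*=\min\{d,H_K\}$ we have
\begin{equation}\label{eq:dstar}
d_*\lesssim2^J\Lambda\qquad\text{in regimes (A) and (B).}
\end{equation}
Indeed, in (A) either $b=K$ and $H_K\le b\log(2eN/b)$, or $x_d<b+1\le N$ and $d\le2b\log(eN/b)$. In (B), $H_K\le N\log(2eK/N)\lesssim\sqrt{NK}$.

For $0\le j\le J$ let $\alpha_j=(H_{4^j}/(2^j\Lambda))^{1/2}$. Note that $4^j>b$ occurs only if $b=N$. So \eqref{eq:H} gives $\alpha_j^2\le2\sqrt{t_j}\log(e/t_j)$, where $t_j=\min\{4^j/b,\,b/4^j\}$. Therefore $\sum_j\alpha_j\lesssim1$. Set
\[
\beta_j=c_0\,\eps2^j\alpha_j\quad(1\le j\le J),\qquad\beta_*=\eps2^J\le1,
\]
where $c_0>0$ is a universal constant such that $\sum_j\beta_j\le1$.

\paragraph{Step 2: the estimator.}
Fix subgradients $g(e,h)=g_i(z,h)$ of norm at most $1$, and let $\Pi$ be the projection onto $\Hcal$. A \emph{run} on $e_1,\dots,e_k$ is the sequence $x_1=\Pi(0)$, $x_{t+1}=\Pi(x_t-k^{-1/2}g(e_t,x_t))$. The regret bound of \citet{zinkevich} reads
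\begin{equation}\label{eq:regret}
\frac1k\sum_{t=1}^k\ip{g(e_t,x_t)}{x_t-h}\le\frac1{\sqrt k}\qquad\text{for all }h\in\Hcal .
\end{equation}
In particular, the uniform mixture of $x_1,\dots,x_k$ is a $(k,k^{-1/2})$-learner.

Let $S_1,S_2\in\Zcal^K$. For $u\in\Vcal_K$, consider the runs on $S_1$ with all index sequences of type $u$. Let $y_u\in\Hcal$ be the average of their iterates $x_1,\dots,x_K$. For $k\le K$ and $v\in\Vcal_k$, consider the runs on the first $k$ points of $S_2$ with all index sequences of type $v$. Let $x$ be a uniformly random one of their iterates $x_1,\dots,x_k$, and set
\[
a_i^v(z,h)=\E_x\bigl[\ell_i(z,x)+\ip{g_i(z,x)}{h-x}\bigr],\qquad D_i^v=\ell_i-a_i^v .
\]
On $\Hcal$ we have $a_i^v\in[-2,1]$ and $D_i^v\in[0,3]$, and $D_i^v$ is $2$-Lipschitz in $h$. Moreover, $a_i^v(z,h)$ is the inner product of $(1,h)$ with a vector of norm at most $\sqrt5$ that does not depend on $h$. Hence, on every sample,
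\begin{equation}\label{eq:affine}
\Rad\bigl(\{t\,a_i^v(h):h\in\Hcal,\ t\in[0,1]\}\bigr)\le\sqrt{10/m}.
\end{equation}
For $\mathbf v=(v_0,\dots,v_J)$ with $v_j\in\Vcal_{4^j}$, define the penalty
\[
\Gamma_i^{\mathbf v}=\sum_{j=1}^J\beta_j\bigl(D_i^{v_{j-1}}+D_i^{v_j}\bigr)+\beta_*D_i^{v_J}\in[0,9].
\]
Given $w$, we always draw $u\sim B_w^K$ and $v_j\sim B_w^{4^j}$ independently. We draw $S_1,S_2$ in one of two ways.
\begin{itemize}
\item \emph{Splitting}, with expectation $\E^{\rm s}$. The sample $S$ is fixed. A uniformly random permutation splits it into $S_1$, $S_2$ and a hold-out set of $m$ points, whose empirical distribution is $P_m$.
\item \emph{Fresh data}, with expectation $\E^{\rm f}$. The tuples $S_1,S_2$ are independent samples from $P$, independent of $S$. This is used only in the analysis.
\end{itemize}
For a large universal constant $C_1$, the algorithm outputs
\begin{equation}\label{eq:estimator}
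\hat h_w=\E^{\rm s}y_u,\qquad
R_i(w)=\min\Bigl\{1,\ \E^{\rm s}P_m\bigl[\ell_i(y_u)+\Gamma_i^{\mathbf v}(y_u)\bigr]+C_1\eps\Bigl(1+\frac2{Nw_i}\Bigr)\Bigr\},
\end{equation}
with $R_i(w)=1$ if $w_i=0$. The map $R$ is continuous.

\paragraph{Step 3: the penalty is small on average.}
\begin{lemma}\label{lem:penalty}
For every $S$ and every $w\in\Delta_N$,
\begin{align}
\E^{\rm s}\sum_iw_iP_m\bigl[\ell_i(y_u)+\Gamma_i^{\mathbf v}(y_u)\bigr]&\le\phi_{P_S}(w)+O(\eps),\label{eq:pen-s}\\
\E^{\rm f}\sum_iw_iP\bigl[\ell_i(y_u)+\Gamma_i^{\mathbf v}(y_u)\bigr]&\le\phi(w)+O(\eps).\label{eq:pen-f}
\end{align}
\end{lemma}
\begin{proof}
We treat both claims together, with $Q=P_m$ and $Q=P$ respectively. Pair the points of $S_1$ with independent draws from $w$ to form $e_1,\dots,e_K$, and let $\mu=\E\min_h\frac1K\sum_t\ell(e_t,h)$. Exchanging minimum and expectation shows that $\mu$ is at most $\phi_{P_S}(w)$ or $\phi(w)$, respectively. We also have $\mu\le\E\phi_Q(w)$. Under splitting, this holds because $K$ points drawn without replacement from the hold-out set have the same law as $S_1$.

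Let $e_0=(i_0,z_0)$ with $i_0\sim w$ and $z_0\sim Q$. Then $e_0,\dots,e_K$ are exchangeable, so convexity and \eqref{eq:learner} give
\[
\E\,Q\ell_w(y_u)\le\mu+\eps .
\]
Now consider a run $x_1,\dots,x_k$ on $e'_1,\dots,e'_k$, formed from $S_2$ and new independent draws from $w$, and let $v$ be its type. Given $S_1,u,e'_1,\dots,e'_{t-1}$, the points $x_t$ and $y_u$ are fixed, and $e_0$ has the same law as $e'_t$. Using \eqref{eq:regret} with $h=y_u$,
\[
\E\sum_iw_iQa_i^v(y_u)=\frac1k\sum_{t=1}^k\E\bigl[Q\ell_w(x_t)+\ip{g(e'_t,x_t)}{y_u-x_t}\bigr]\ge\E\phi_Q(w)-\frac1{\sqrt k}\ge\mu-\frac1{\sqrt k}.
\]
Subtracting gives $\E\sum_iw_iQD_i^v(y_u)\le2/\sqrt k$. So the penalty contributes at most $6\sum_j\beta_j2^{-j}+2\beta_*2^{-J}\lesssim\eps$.
\end{proof}

\paragraph{Step 4: the penalty controls the deviations.}
Let $\Ecal_w(h)=\Lcal_w(h)-\phi(w)$. In regimes (A) and (B) set $\chi=1$. In regime (C) set
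\[
\chi(w,i,u)=\Bigl(1+\frac2{Nw_i}\Bigr)\Bigl(1+\eps^{-1/4}\sqrt{\Ecal_w(y_u)}\Bigr).
\]

\begin{lemma}\label{lem:dev}
Fix $S_1,S_2$, and let $(Q',Q)$ be an empirical pair with any sample size $m\ge\Lambda/\eps^2$. Define
\[
\Xi=\sup_{w,i,u,\mathbf v:\ w_i>0}\ \frac{\bigl[(Q'-Q)\ell_i(y_u)-Q\Gamma_i^{\mathbf v}(y_u)\bigr]_+}{\chi(w,i,u)} .
\]
Then $\Pr\{\Xi>C\eps+t\}\le e^{-mt^2/50}$ for all $t\ge0$, with a universal constant $C$.
\end{lemma}
\begin{proof}
Since $\chi\ge1$, changing one data point changes $\Xi$ by at most $10/m$. By McDiarmid's inequality it suffices to show $\E\,\Xi\lesssim\eps$. Write
\[
\ell_i=a_i^{v_0}+\sum_{j=1}^J\bigl(a_i^{v_j}-a_i^{v_{j-1}}\bigr)+D_i^{v_J}.
\]
We bound the expected supremum of each summand separately, together with its share of the penalty.

\emph{The affine terms.} For the first summand, apply Lemma~\ref{lem:offset} with $\beta=\eps$ to the $N^2$ classes $\{a_i^{v_0}(y_u):u\in\Vcal_K\}$. By \eqref{eq:affine} and $|a_i^{v_0}|\le2$, the contribution is $\lesssim\eps+m^{-1/2}+\log(2N)/(\eps m)\lesssim\eps$.

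For level $j$, note that $|a_i^{v_j}-a_i^{v_{j-1}}|\le D_i^{v_{j-1}}+D_i^{v_j}$. Apply Lemma~\ref{lem:offset} with $\beta=\beta_j$ and one class for each triple $(i,v_{j-1},v_j)$. The contribution is
\[
\lesssim\frac1{\sqrt m}+\frac{H_{4^j}}{\beta_jm}\lesssim\frac\eps{\sqrt\Lambda}+\eps\alpha_j .
\]
These terms sum to $O(\eps)$. It remains to bound the \emph{remainder}
\begin{equation}\label{eq:rem}
\bigl[(Q'-Q)D_i^v(y_u)-\beta_*QD_i^v(y_u)\bigr]_+\big/\chi(w,i,u),\qquad v\in\Vcal_{4^J}.
\end{equation}

\emph{The remainder in regimes (A) and (B).} The set $\{y_u\}$ lies in the unit ball of $\R^d$ and has at most $e^{H_K}$ elements. By intersecting volumetric covers, we obtain nested partitions of it, indexed by $r\ge0$, with $\exp(O((r+1)^2d_*))$ cells of diameter at most $2^{1-r}$. Let $f_r(z)$ be the minimum of $D_i^v(z,\cdot)$ over the $r$-th cell that contains $y_u$, and let $f_{-1}=0$. Then
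\[
D_i^v(y_u)=\sum_{r\ge0}(f_r-f_{r-1}),\qquad0\le f_r-f_{r-1}\le2^{3-r}.
\]
The $r$-th increment is determined by $i$, $v$ and the $r$-th cell. For each $r$, apply Lemma~\ref{lem:offset} with $\beta=\beta_*$ to the singleton classes $\{2^{r-3}(f_r-f_{r-1})\}$. The expected supremum of \eqref{eq:rem} is then
\[
\lesssim\sum_{r\ge0}2^{-r}\Bigl(\frac1{\sqrt m}+\frac{(r+1)^2d_*+H_{4^J}}{\beta_*m}\Bigr)\lesssim\eps+\eps\,\frac{d_*+H_{4^J}}{2^J\Lambda}\lesssim\eps,
\]
by \eqref{eq:dstar} and $\alpha_J\lesssim1$.

\emph{The remainder in regime (C).} Here we use Lemma~\ref{lem:local} below, with its constant $C_0$. Cover $\Delta_N$ by $\exp(O(N\log2N))$ closed subsets $W$ of $\|\cdot\|_1$-diameter at most $(C_0N)^{-19}$. Fix $i$ and $W$, and set
\[
\lambda=\max_{w\in W}w_i+\frac1N,\qquad\theta(w,u)=\Bigl(1+\eps^{-1/4}\sqrt{\Ecal_w(y_u)}\Bigr)^{-1}.
\]
Let $w^u\in W$ maximize $\theta(w,u)w_i$, and put $\theta_u=\theta(w^u,u)$ and $p_u=w_i^u/\lambda$. These numbers lie in $[0,1]$ and do not depend on $z_1,\dots,z_m$. For $w\in W$ we have $\lambda\le w_i+2/N$, so $1/\chi(w,i,u)\le\theta_up_u$. Therefore \eqref{eq:rem} is controlled by Lemma~\ref{lem:offset} for the classes
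\[
\Fcal_{i,W,v}=\{\theta_up_uD_i^v(y_u):u\in\Vcal_K\}.
\]
There are $\exp(O(N\log2N))$ of them. Since $2^J\ge N$ and $\Lambda=\sqrt N$, we have $N\log(2N)/(\beta_*m)\lesssim\eps$. In view of \eqref{eq:affine}, it remains to prove
\begin{equation}\label{eq:goalC}
\E\max_{i,W}\Rad\bigl(\{\theta_up_u\ell_i(y_u):u\in\Vcal_K\}\bigr)\lesssim m^{-1/2}.
\end{equation}

For each $u$, run $K$ steps of projected subgradient descent on $\Lcal_{w^u}$, with the subgradients $\sum_lw_l^uPg_l(\cdot,x)$. Let $\tilde a_l^u$ be the average of the linearizations of $\ell_l$ at the iterates, and let $\tilde D_l^u=\ell_l-\tilde a_l^u\in[0,3]$. The regret bound gives $\sum_lw_l^uP\tilde a_l^u(h)\ge\phi(w^u)-\eps$ for all $h\in\Hcal$. Hence
\begin{equation}\label{eq:tildeD}
w_i^uP\tilde D_i^u(h)\le\Ecal_{w^u}(h)+\eps .
\end{equation}
Let $\xi$ be the maximum of $|(P_m-P)\tilde D_i^t(y_s)|$ over all $i$, $W$ and $s,t\in\Vcal_K$. As $N<\log^4K$, Hoeffding's inequality gives $\E\xi\lesssim\eps\log^3K\lesssim\sqrt\eps$.

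Define vectors $\psi_u\in\R^m$ and $x_u\in\R^{d+1}$, and matrices $V_u\in\R^{m\times(d+1)}$, by
\[
\psi_u=\frac{\theta_up_u}{4\sqrt m}\bigl(\ell_i(z_j,y_u)\bigr)_j,\qquad x_u=\frac{\theta_u}{\sqrt2}(1,y_u),\qquad V_u(1,h)=\frac{\sqrt2\,p_u}{4\sqrt m}\bigl(\tilde a_i^u(z_j,h)\bigr)_j\quad(h\in\R^d).
\]
Then $\|x_u\|\le1$, and the Frobenius norms satisfy $\|V_u\|_F\le\sqrt{10}/4\le1$. We have $1/\lambda\le N$, $\Ecal_{w^t}\le\Ecal_{w^s}+2\|w^s-w^t\|_1$ and $\theta_s^2\Ecal_{w^s}(y_s)\le\sqrt\eps$. Together with \eqref{eq:tildeD}, these give
\[
\|\psi_s-V_tx_s\|^2\le\tfrac18\bigl(|p_s-p_t|+3\theta_s^2p_tP_m\tilde D_i^t(y_s)\bigr)\le N\|w^s-w^t\|_1+N(\sqrt\eps+\xi).
\]
Lemma~\ref{lem:local}, with $\omega_u=Nw^u$, bounds the maximum in \eqref{eq:goalC} by a constant times
\[
m^{-1/2}\Bigl(1+\sqrt{N(\sqrt\eps+\xi)H_K}\Bigr).
\]
Since $NH_K\lesssim\log^9K\lesssim\eps^{-1/2}$, taking expectations proves \eqref{eq:goalC}.
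\end{proof}

\paragraph{Step 5: conclusion.}
For each fixed permutation, the hold-out set is independent of $S_1,S_2$, so Lemma~\ref{lem:dev} applies to $(Q',Q)=(P,P_m)$. Call the resulting variable $\Xi^{\rm s}$. For fresh data it applies to $(Q',Q)=(P_S,P)$. Call that variable $\Xi^{\rm f}$. By Lemma~\ref{lem:avg}, with probability at least $1-2\delta/3$,
\[
\E^{\rm s}(\Xi^{\rm s})^2\lesssim\eps^2\qquad\text{and}\qquad\E^{\rm f}(\Xi^{\rm f})^2\lesssim\eps^2 .
\]
In regime (C) we also need a crude bound on the excess risk. Gradient descent is a $(K,\sqrt\eps)$-learner, and $H_K\lesssim1/\eps$. So the construction of Appendix~\ref{app:general} applies with accuracy $\sqrt\eps$. By convexity it gives $\E^{\rm s}\Ecal_w(y_u)\le4\sqrt\eps$ for all $w$, with probability at least $1-\delta/3$. For fresh data, $\E^{\rm f}\Ecal_w(y_u)\lesssim\eps$ by \eqref{eq:pen-f}.

On these events, and in every regime, the Cauchy--Schwarz inequality yields
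\begin{equation}\label{eq:xichi}
\E^{\rm s}[\Xi^{\rm s}\chi(w,i,u)]+\E^{\rm f}[\Xi^{\rm f}\chi(w,i,u)]\lesssim\eps\Bigl(1+\frac2{Nw_i}\Bigr)\qquad\text{whenever }w_i>0 .
\end{equation}
By convexity and the definition of $\Xi^{\rm s}$, for $w_i>0$,
\[
\Lcal_i(\hat h_w)\le\E^{\rm s}P\ell_i(y_u)\le\E^{\rm s}P_m\bigl[\ell_i(y_u)+\Gamma_i^{\mathbf v}(y_u)\bigr]+\E^{\rm s}[\Xi^{\rm s}\chi].
\]
Since also $\Lcal_i\le1$, we get $\Lcal(\hat h_w)\le R(w)$ if $C_1$ is large enough.

Next, $\sum_{i:w_i>0}w_i(1+\frac2{Nw_i})\le3$. So \eqref{eq:pen-s} gives $\ip{w}{R(w)}\le\phi_{P_S}(w)+O(\eps)$. Finally, \eqref{eq:pen-f} and \eqref{eq:xichi} give
\[
\phi_{P_S}(w)\le\E^{\rm f}P_S\ell_w(y_u)\le\sum_{i:w_i>0}w_i\,\E^{\rm f}\Bigl(P\bigl[\ell_i(y_u)+\Gamma_i^{\mathbf v}(y_u)\bigr]+\Xi^{\rm f}\chi\Bigr)\le\phi(w)+O(\eps).
\]
Thus \eqref{eq:estimator} is an $O(\eps)$-certified front. \qed

\subsection{A width bound for locally linear families}
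The following lemma was needed only in regime (C).

\begin{lemma}\label{lem:local}
There is a universal constant $C_0$ with the following property. Let $I$ be a finite set and $\zeta\ge0$. For $t\in I$, let $\psi_t\in\R^m$ and $\omega_t\in\R^N$, let $x_t$ be a vector with $\|x_t\|\le1$, and let $V_t$ be a matrix with $\|V_t\|_F\le1$. Suppose that for all $s,t\in I$,
\[
\|\psi_s-V_tx_s\|^2\le\|\omega_s-\omega_t\|_1+\zeta\qquad\text{and}\qquad\|\omega_s-\omega_t\|_1\le(C_0N)^{-18}.
\]
Then $\E_\sigma\max_t|\ip{\sigma}{\psi_t}|\lesssim1+\sqrt{\zeta\log(2|I|)}$.
\end{lemma}
\begin{proof}
Up to a constant factor, we may replace $\sigma$ by a standard Gaussian vector $X$. Let $M_j=(C_0N)^{3^j}$. For each $j$, use the singular value decomposition to write a matrix as $V=V^{>j}+V^{[j]}+V^{<j}$. The three parts carry the singular values in $(1/M_j,\infty)$, $(1/M_{j+2},1/M_j]$ and $[0,1/M_{j+2}]$. Every number lies in at most two of the middle intervals, so
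\begin{equation}\label{eq:windows}
\sum_j\|V_t^{[j]}\|_F^2\le2 .
\end{equation}

\emph{Partitions.} We construct nested partitions $\Acal_j$ of $I$ with $\log|\Acal_j|\le M_j$, such that the $\omega_t$ in each cell have $\|\cdot\|_1$-diameter at most $M_{j+2}^{-2}$. Start with $\Acal_0=\{I\}$. For $A\in\Acal_j$, let $V_A$ be a matrix $V_t$, $t\in A$, that minimizes $\|V_t^{[j]}\|_F$. The matrix $V_A^{>j}$ has rank at most $M_j^2$. Split $A$ into cells on which the vectors $V_A^{>j}x_t$ have diameter at most $1/M_{j+2}$ and the $\omega_t$ have diameter at most $M_{j+3}^{-2}$. By volumetric covering, for large $C_0$,
\[
\log|\Acal_{j+1}|\le M_j+M_j^2\log(5M_j^9)+N\log(5M_j^{54})\le M_{j+1}.
\]
Let $r\ge1$ be the first index with $M_r\ge\log|I|$, and replace $\Acal_r$ by the partition into singletons. Then $\sum_{j=1}^r\sqrt{\log(2|\Acal_j|)}\lesssim\sqrt{\log(2|I|)}$.

\emph{The chain.} For a cell $A$, let $x_A$ be the point of smallest norm in $\conv\{x_t:t\in A\}$. Fix convex coefficients that represent it, and let $\psi_A$ be the same combination of the $\psi_t$. For any cell $B\subset A\in\Acal_j$, the hypothesis gives $\|\psi_B-V_Ax_B\|\le1/M_{j+2}+\sqrt\zeta$.

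Let $A_j\in\Acal_j$ be the cells that contain $t$, and let $\eta_j=x_{A_{j+2}}-x_{A_{j+1}}$. Minimality of the norm gives $\|\eta_j\|^2\le\|x_{A_{j+2}}\|^2-\|x_{A_{j+1}}\|^2$, so $\sum_j\|\eta_j\|^2\le1$. By construction, $V_{A_j}^{>j}\eta_j$ and $V_{A_j}^{<j}\eta_j$ have norm at most $1/M_{j+2}$. Telescoping the $\psi_{A_j}$ therefore gives
\[
\psi_t=V_{A_0}x_{A_1}+\sum_{j=0}^{r-2}V_{A_j}^{[j]}\eta_j+\sum_{j=1}^r\rho_j,
\]
where $\rho_j$ is determined by $A_j$ and $\|\rho_j\|\le4/M_j+2\sqrt\zeta$.

\emph{The three terms.} The first term contributes at most $\E\|V_{A_0}^\top X\|\le1$ to $\E\max_t|\ip{X}{\psi_t}|$. The last one contributes
\[
\lesssim\sum_{j=1}^r\bigl(M_j^{-1}+\sqrt\zeta\bigr)\sqrt{\log(2|\Acal_j|)}\lesssim1+\sqrt{\zeta\log(2|I|)} .
\]
For the middle term, note that $\|(V_A^{[j]})^\top X\|$ is a $(1/M_j)$-Lipschitz function of $X$ with mean at most $\|V_A^{[j]}\|_F$. By Gaussian concentration,
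\[
Y_j=\max_{A\in\Acal_j}\bigl(\|(V_A^{[j]})^\top X\|-\|V_A^{[j]}\|_F\bigr)_+
\]
has mean $O(M_j^{-1/2})$. The choice of $V_{A_j}$ and \eqref{eq:windows} give, for every $t$,
\[
\sum_j\bigl|\ip{X}{V_{A_j}^{[j]}\eta_j}\bigr|\le\sum_j\|V_t^{[j]}\|_F\|\eta_j\|+\sum_jY_j\le\sqrt2+\sum_jY_j .
\]
The right-hand side has mean $O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{A testing problem.}
Let $\Ccal$ be a finite set, $q\in(0,1]$ and $0<\gamma\le q/4$. A data point $z\in\{-1,0,1\}^{\Ccal}$ has independent coordinates with $\Pr\{z_c=\pm1\}=(q\pm\theta_c\gamma)/2$. Under $P_0$, all $\theta_c$ equal $2$. Under $P_c$, we have $\theta_c=-1$ and all others equal $2$.

\begin{lemma}\label{lem:coins}
Let $\delta\le\frac18$. Suppose that a test based on $n$ samples rejects with probability at most $\delta$ under $P_0$, and at least $1-\delta$ under every $P_c$. Then $n\gtrsim q\gamma^{-2}\log(|\Ccal|/\delta)$.
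\end{lemma}
\begin{proof}
We have $\chi^2(P_c\|P_0)\le2\,(3\gamma/2)^2/(q/4)=18\gamma^2/q$. Under $P_0^n$, the likelihood ratios $dP_c^n/dP_0^n$ are independent and have mean $1$. Their average thus has variance at most $e^{18n\gamma^2/q}/|\Ccal|$. By the Cauchy--Schwarz inequality, $\frac14\le(1-2\delta)^2\le\delta e^{18n\gamma^2/q}/|\Ccal|$.
\end{proof}

We give two problems on which a solution of any of the four tasks yields such a test. For (T2), we use that a solution $F$ determines each $\phi(w)$ up to $\eps$, through $\inf_{x\in F}\ip{w}{x}$.

\paragraph{The logarithmic term.}
Let $\Ccal=[N]$, $q=1$, $\gamma=16\eps$, $\Hcal=[-1,1]$ and $\ell_i(z,s)=\frac12-z_is/4$. Then $\Lcal_i(s)=\frac12-4\eps\theta_is$. Every $\eps$-minimizer of $\Lcal_i$ has the sign of $\theta_i$, which handles (T3) and (T4). The minimum value is $\frac12-4\eps|\theta_i|$, which handles (T2). A solution of (T1) contains only positive $s$ under $P_0$, and it contains a negative $s$ under every $P_i$. So each task needs $n\gtrsim\log(N/\delta)/\eps^2$.

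Let $b$ and $\Lambda$ be as in \eqref{eq:b}, and let $C_2$ be a large constant. If $b<C_2$, then $\Lambda\lesssim\log(2N)$ and the proof is complete. Otherwise, it remains to find a problem that needs $n\gtrsim\Lambda/\eps^2$. The harder of the two problems then proves the theorem.

\paragraph{The main construction.}
Let $k=\lfloor b/C_2\rfloor$ and $M=\lceil2N/b\rceil$. Take unit vectors $v_1,\dots,v_M\in\R^{d_0}$ with pairwise inner products at most $\frac12$ and $d_0\lesssim\log M$. By the Gilbert--Varshamov bound, there is a code $\Ccal\subset[M]^k$ with Hamming distance at least $k/4$ and $\log|\Ccal|\gtrsim k\log M$. The unit vectors $u_c=k^{-1/2}(v_{c_1},\dots,v_{c_k})$, $c\in\Ccal$, have pairwise distances at least $\frac12$.

A hypothesis is a pair $(y,s)$, where $y=(y_1,\dots,y_k)$ lies in the unit ball of $(\R^{d_0})^k$ and $s\in[-1,1]$. We identify it with the point $(y,s)/\sqrt2$ of the unit ball. Let $r_c=1-\ip{u_c}{y}$ and $\kappa=\frac1{128}$. Since $\|y-u_c\|^2\le2r_c$, the caps $\{r_c<4\kappa\}$ are disjoint. Let $\Phi(x)$ equal $0$ for $x\le-\kappa$, $(x+\kappa)^2/(2\kappa)$ for $-\kappa\le x\le0$, and $x+\kappa/2$ for $x\ge0$. Define
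\[
G(z,y,s)=\sum_{c\in\Ccal}|z_c|\,\Phi(2\kappa-r_c-\kappa z_cs),\qquad
\ell_{j,a}=\frac12+\frac{G-\ip{v_a}{y_j}}8\quad(j\in[k],\ a\in[M]).
\]
The $c$-th summand is convex and vanishes outside the $c$-th cap. So $G$ is convex and $2$-Lipschitz, takes values in $[0,4\kappa]$, and has an $O(1)$-Lipschitz gradient. The losses satisfy Assumption~\ref{ass:convex} and lie in $[\frac14,\frac34]$.

Set $p=k^{-1/2}$, $q=p/4$ and $\gamma=32\eps/\kappa$. Recall that $b\le\eps^{-2}$ and $b\log(eN/b)\le d$. For large $C_2$ it follows that $\gamma\le q/4$, $kM+1\le N$ and $kd_0+1\le d$. We repeat an objective to obtain exactly $N$ of them.

Let $w^c$ be uniform on the objectives $(j,c_j)$, $j\in[k]$. Then $8\Lcal_{w^c}=4-p+pr_c+PG$. Moreover,
\begin{equation}\label{eq:PG}
PG=q\bigl(\tfrac52\kappa-r_c\bigr)-\kappa\gamma\theta_cs\qquad\text{if }r_c\le\kappa .
\end{equation}
In particular, the objective vector of $h_c=(u_c,1/\theta_c)$ is the same under all distributions of the testing problem. If $r_c>\kappa$, then $pr_c+PG>4q\kappa$, which exceeds the value $\frac52q\kappa-\kappa\gamma$ at $h_c$ by at least $\kappa\gamma=32\eps$. If $r_c\le\kappa$, then
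\[
8\bigl(\Lcal_{w^c}(y,s)-\Lcal_{w^c}(h_c)\bigr)=(p-q)r_c+32\eps(1-\theta_cs).
\]
We obtain three facts.
\begin{itemize}
\item[(i)] If $\Lcal_{w^c}(y,s)<\Lcal_{w^c}(h_c)+4\eps$, then $r_c\le\kappa$ and $\theta_cs>0$.
\item[(ii)] $\phi(w^c)=\Lcal_{w^c}(h_c)-4\eps(|\theta_c|-1)$.
\item[(iii)] If $r_c\le\kappa$ and $\theta_cs\le0$, then replacing $s$ by the sign of $\theta_c$ lowers every objective by at least $4\eps$.
\end{itemize}

A correct output for any of the tasks now determines every $\theta_c$. For (T3) use (i), and for (T2) use (ii). A solution of (T1) contains a point that dominates $h_c$ up to $\eps$, and this point has $r_c\le\kappa$ by (i). By (iii), all points of the solution with $r_c\le\kappa$ have $\theta_cs>0$. For (T4), take the known weights $w_i=1/(4\Lcal_i(h_c))\in[\frac13,1]$. An $\eps$-minimizer $\hat h$ satisfies $\Lcal(\hat h)\le\Lcal(h_c)+3\eps$, so (i) applies. Lemma~\ref{lem:coins} gives
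\[
n\gtrsim\frac{q\log|\Ccal|}{\gamma^2}\gtrsim\frac{\sqrt k\log M}{\eps^2}\gtrsim\frac\Lambda{\eps^2},
\]
which proves the theorem. \qed

\paragraph{One data-dependent objective.}
Use instead the $kM+1$ objectives $\frac12-\ip{v_a}{y_j}/8$ and $\frac12+G/8$. Give weight $\frac12$ to the last one, and distribute the other half according to $w^c$. This halves the non-constant part of $\Lcal_{w^c}$. After doubling $\gamma$, facts (i) and (ii) hold as before, and so does the bound for (T2)--(T4). If $N\le\min\{d,\eps^{-2}\}$, then $b=N$, and the bound is $\Omega(\sqrt N/\eps^2)$. For $N<C_2$, the same order follows from the first problem with one coin and $N-1$ constant objectives.

\subsection{Proof of Theorem~\ref{thm:general}b}
Use the main construction with $k=\lfloor N/2\rfloor$, $M=2$, $d_0=1$ and $\{v_1,v_2\}=\{-1,1\}$. Restrict $y$ to $y=x/\sqrt k$ with $x\in[-1,1]^k$, and replace the losses by
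\[
\ell_{j,a}=\tfrac12\bigl(\tfrac14(x_j-v_a)^2+G\bigr)\in[0,1].
\]
Take $q=\kappa/16$ and $\gamma=32\eps/\kappa$. For small $\eps$ we have $\gamma\le q/4$.

\paragraph{The lower bound.}
The losses are convex, so a mixture can be replaced by its mean. We have $2\Lcal_{w^c}=\frac14\|y-u_c\|^2+PG$ and $\|y-u_c\|\ge r_c$. If $r_c>\kappa$, then $2\Lcal_{w^c}>\kappa^2/4=4q\kappa\ge2\Lcal_{w^c}(h_c)+32\eps$. If $r_c\le\kappa$ and $\theta_cs\le0$, then by \eqref{eq:PG} changing $s$ lowers $\Lcal_{w^c}$ by at least $16\eps$. So every $4\eps$-minimizer of $\Lcal_{w^c}$ has $\theta_cs>0$. Lemma~\ref{lem:coins} gives $n\gtrsim N/\eps^2$.

\paragraph{The learner.}
We apply the argument of \citet{hazan} to each coordinate. Run projected online gradient descent on the losses $2\ell(e_t,\cdot)$ for $K$ rounds, starting at $0$. Use the step size $K^{-1/2}$ for $s$. For $x_j$, use the step size $1/\lambda_{t,j}$ with $\lambda_{t,j}=\sqrt K/k+n_{t,j}/2$, where $n_{t,j}$ counts the rounds up to $t$ whose objective has the form $(j,a)$.

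In such a round, the loss at any point exceeds its linearization by at least a quarter of the squared displacement of $x_j$. This cancels the increase of $\lambda_{t,j}/2$ in the usual telescoping sum. If $g_{t,j}$ denotes the partial derivative in $x_j$ in round $t$, the regret is therefore at most
\[
O(\sqrt K)+\sum_{t,j}\frac{g_{t,j}^2}{2\lambda_{t,j}} .
\]
The quadratic term has a derivative of size at most $1$, in its own coordinate only, so it contributes $O(k\log2K)$ to this sum. The gradient of $G$ in $x$ has squared norm at most $1/k$, so it contributes $O(\sqrt K)$. For $N\le1/(\eps\log\frac1\eps)$ and $K=\lceil C/\eps^2\rceil$ with $C$ large, the regret is at most $K\eps$. The uniform mixture of the iterates is then a $(K,\eps)$-learner. \qed

\end{document}
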